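# Does More Noise Correct More Error? The Possible Divergence Curves of Exact-Score Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-based diffusion model can be sampled with any amount $\gamma\ge0$ of stochasticity. When the score is exact, stochasticity contracts the error in the starting distribution, and the known bounds improve as $\gamma$ grows. We ask whether the error itself improves, and we determine, up to locally uniform approximation, all the ways in which it can depend on $\gamma$. For the $\chi^2$ divergence, the fraction of the initial error that survives is the squared norm of a holomorphic map from the right half-plane to the unit ball of a Hilbert space, and every such function occurs. This gives a sharp comparison between stochasticity levels that depends on neither the data nor the dimension. For example, $\gamma=1$ can remove more than 99% of an error of which $\gamma=100$ retains more than 95%. For each of the two Kullback–Leibler (KL) divergences, every continuous function with values in $[0,1]$ occurs. The constructions rest on the fact that isotropic diffusion models in high dimension can emulate models whose coordinates diffuse at different speeds. We also show that monotonicity already fails for a mixture of two Gaussians on the line.

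## 1 Introduction

Score-based diffusion models generate data by running a noising process backwards in time [10, 16]. There is one backward dynamics for each nonnegative stochasticity function $\gamma$, and all of them produce the data distribution when started correctly. When they are started incorrectly, the stochastic term acts as a Langevin correction. This paper is about how the success of that correction depends on its strength.

We use the variance-preserving forward process
$$dX_t=-\tfrac12X_t\,dt+dW_t,\qquad 0\le t\le T,\tag{1}$$
in $\mathbb R^n$, with densities $p_t$. The other usual linear forward processes reduce to (1) by rescaling space and time. With $\bar p_\tau=p_{T-\tau}$, the sampler is
$$d\tilde X_\tau=\Big(\tfrac12\tilde X_\tau+\tfrac{1+\gamma}2\nabla\log\bar p_\tau(\tilde X_\tau)\Big)d\tau+\sqrt\gamma\,dW_\tau,\qquad \tilde X_0\sim q.\tag{2}$$
We write $\tilde p^\gamma$ for the law of $\tilde X_T$. The *standard prior* is $q=\varphi$, the standard Gaussian density.

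Throughout, the score is exact and (2) is solved exactly, so the only error is $q\ne p_T$. This error may also be read as one accumulated during an earlier part of sampling.

Schaeffer, Rosa and Valle [15, Theorem 1] prove that, if $\bar p_\tau$ satisfies a log-Sobolev inequality (LSI) with constant $C_{\rm LSI}(\tau)$, then the KL divergence $H$ satisfies
$$H(\tilde p^\gamma|p_0)\le \exp\Big(-\int_0^T\frac{\gamma(\tau)}{C_{\rm LSI}(\tau)}\,d\tau\Big)H(q|p_T).\tag{3}$$
In their scalar Gaussian example both KL divergences decrease with $\gamma$, and they trace the drawback of a large $\gamma$ to discretization. However, (3) only says that an upper bound decreases. We ask what the error itself can do:

> *With exact scores and no discretization, which functions of $\gamma$ can the final divergence be?*

Let $\chi^2(q|p)=\int(q/p-1)^2p\,dx$. We consider the retained fractions
$$R_\chi(\gamma)=\frac{\chi^2(\tilde p^\gamma|p_0)}{\chi^2(q|p_T)},\qquad R_{\rm qual}(\gamma)=\frac{H(\tilde p^\gamma|p_0)}{H(q|p_T)},\qquad R_{\rm cov}(\gamma)=\frac{H(p_0|\tilde p^\gamma)}{H(p_T|q)},$$
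whenever the denominators are finite and nonzero. The last two emphasize sample quality and coverage, respectively. All three equal $1$ for the probability flow ODE, $\gamma=0$, and lie in $[0,1]$ by the data processing inequality.

In Section 3.1, we show that the output of the sampler extends holomorphically to complex $\gamma$ with positive real part. Theorem 1 deduces that changing a positive stochasticity function by a factor of at most $\kappa$, at each time, changes the corrected fraction $1-R_\chi$ by a factor of at most $\kappa$. No functional inequality is assumed.

In Sections 3.2 and 3.3, we prove that holomorphy is the only constraint. Theorem 2 identifies the closure of the set of curves $R_\chi$ with
$$\mathcal S=\big\{\gamma\mapsto\|F(\gamma)\|^2:\ F\text{ holomorphic from }\mathbb C_+\text{ to a Hilbert space},\ \|F\|\le1\big\},$$
where $\mathbb C_+=\{\operatorname{Re}z>0\}$. The same set describes both KL curves when $q/p_T$ is uniformly close to $1$. It contains $\big(\frac{\gamma-1}{\gamma+1}\big)^2$, so more noise can preserve almost all of an error that less noise would have removed.

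In Section 4, we allow large errors. Theorem 3 shows that each of $R_{\rm qual}$ and $R_{\rm cov}$ can then approximate any continuous function with values in $[0,1]$ on any compact interval of positive $\gamma$. For $R_{\rm qual}$, this holds with the standard prior.

Finally, Section 5 gives a one-dimensional example with the standard prior in which $\gamma=1$ is asymptotically exact and almost every other value is not.

### 1.1 Related work

The closest work is [15], which extends the comparison of $\gamma=1$ with $\gamma=0$ in [12] to all stochasticity functions. Cao, Chen, Luo and Zhou [4] show, to leading order and for strongly log-concave marginals, that an error made before the end of sampling is exponentially suppressed as $\gamma\to\infty$. More recent bounds on the forgetting of early errors are given in [6, 7, 18]. These results bound the error of a given sampler, or treat the limits of small and large $\gamma$. They do not compare the actual errors at two finite positive values.

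With an *approximate* score, non-monotone curves are well documented [10, 15], and are explained by the factor $1+\gamma$ that multiplies the score error. That mechanism is absent here. To our knowledge, neither the comparison in Theorem 1 nor the characterizations in Theorems 2 and 3 were known.

Several ideas come from elsewhere. Peres and Winkler [13] proved that extra Glauber updates cannot delay mixing in a monotone system started from its top state, and Holroyd [8] gave examples where they can. The mechanism behind Theorem 2 is a dissipative form of the quantum Zeno effect [1, 11]. Holomorphic extension of symmetric Markov semigroups is classical [17]. Lemma 3.1 is an elementary case of Potapov's multiplicative representation of contractive matrix functions [14], proved through the factorization of lossless filters [19]. Proposition 3.2 combines local asymptotic normality [20, Chapter 7] with the Gaussian fluctuation limit for independent particles [9]. Diffusion models with several speeds appear in [3].

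## 2 Background

### 2.1 Regular data and multi-speed models

We call $p_0$ *regular* if it is the convolution of some probability measure with $\mathcal N(0,sI)$, $s>0$. Early stopping makes any data distribution regular. All data in this paper are regular, and $s$ never enters our bounds.

For regular data, $p_t(x)$ is smooth and positive on $[0,T]\times\mathbb R^n$, and its score grows at most linearly. Indeed, $\log p_0(x)+|x|^2/2s$ is convex and lies between an affine function and a quadratic, and the same argument applies uniformly in $t$.

As an auxiliary device, we let the coordinates run at different speeds. Let $K=\operatorname{diag}(k_1,\dots,k_d)$ have positive integer entries, and let $p_0=\mu*\varphi$ on $\mathbb R^d$, where $\mu$ has a finite second moment. The *multi-speed model* has forward process $dX=-\frac12KX\,dt+K^{1/2}dW$ and sampler
$$d\tilde X=K\Big(\tfrac12\tilde X+\tfrac{1+\gamma}2\nabla\log\bar p_\tau(\tilde X)\Big)d\tau+\sqrt\gamma\,K^{1/2}dW.$$
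Our theorems concern only the isotropic model (1)–(2).

It is convenient to rescale. Put $Z_\tau=e^{-K\tau/2}\tilde X_\tau$ and $Q(\tau)=e^{-K\tau}$, and let $\nu$ be the image of $\mu$ under $e^{-KT/2}$. The target marginals and the sampler become
$$\pi_\tau=\nu*\mathcal N(0,Q(\tau)),\qquad dZ=\tfrac{1+\gamma}2KQ\,\nabla\log\pi_\tau(Z)\,d\tau+\sqrt\gamma\,(KQ)^{1/2}dW.\tag{4}$$
Divergences are unchanged by this rescaling, and $Z_0=\tilde X_0$.

### 2.2 The sampler as an operator on density ratios

A stochasticity function is *admissible* if it is piecewise smooth on $[0,T]$ and bounded between two positive constants. The following form of time reversal [2, 10] covers both kinds of model, with $K=I$ in the isotropic case. We include the proof because its coordinates are used later.

**Lemma 2.1.** *Let $\gamma$ be admissible, and let $\hat X$ solve*
$$d\hat X_t=K\Big(-\tfrac12\hat X_t+\tfrac{\gamma-1}2\nabla\log p_t(\hat X_t)\Big)dt+\sqrt\gamma\,K^{1/2}dW_t,\qquad\gamma=\gamma(T-t).\tag{5}$$
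*Define $U_\gamma f(x)=E[f(\hat X_T)\mid\hat X_0=x]$. If $q=fp_T$, then $\tilde p^\gamma=(U_\gamma f)\,p_0$. If $\hat X_0\sim p_0$, then $\hat X_t\sim p_t$ for all $t$. In particular, $U_\gamma:L^r(p_T)\to L^r(p_0)$ is a contraction for $1\le r\le\infty$.*

*Proof.* Let $\Psi_\tau$ be the flow of the probability flow ODE. It is a smooth diffeomorphism carrying $p_T$ to $\bar p_\tau$. The process $\Psi_\tau^{-1}(\tilde X_\tau)$ has generator $\gamma(\tau)A_\tau$, where
$$A_\tau u=\frac1{2p_T}\nabla\cdot(p_TG_\tau\nabla u),\qquad G_\tau=(D\Psi_\tau)^{-1}K(D\Psi_\tau)^{-\top}.$$
The process $\Psi_{T-t}^{-1}(\hat X_t)$ has the same generators in the opposite order. On a ball $B$, solve
$$\partial_\tau u=\gamma A_\tau u,\qquad u(0)=f,\qquad u|_{\partial B}=0.\tag{6}$$
Since $A_\tau$ is symmetric in $L^2(p_T)$, $u(T)p_T$ is the final density of the first process, started from $fp_T$ and killed on $\partial B$. By the Feynman–Kac formula, $u(T,x)$ is also the expected final value of $f$ along the second process, started from $x$ and killed on $\partial B$.

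Neither process explodes, because the drifts of $\tilde X$ and $\hat X$ grow linearly. Letting $B\uparrow\mathbb R^n$ gives $u(T)\to(U_\gamma f)\circ\Psi_T$ and proves the first claim. Conservation of mass then gives $\int U_\gamma f\,dp_0=\int f\,dp_T$, that is, $\hat X_T\sim p_T$. The same argument applies to every shorter horizon. ∎

For the ODE, we set $U_0f=f\circ\Psi_T^{-1}$.

## 3 The $\chi^2$ divergence

### 3.1 A comparison between stochasticity levels

**Proposition 3.1.** *Let $\gamma$ be admissible, let $\beta:[0,T]\to[-1,1]$ be piecewise smooth, and let $f\in L^2(p_T)$. The map $\zeta\mapsto U_{\gamma\zeta^\beta}f$, $\zeta>0$, extends to a holomorphic map $\mathbb C_+\to L^2(p_0;\mathbb C)$ with norm at most $\|f\|$.*

*Proof.* For $\zeta\in\mathbb C_+$, the coefficient $\gamma\zeta^\beta$ is bounded and its real part is bounded away from zero. Use this coefficient in (6). On $B$, the associated sesquilinear forms are bounded and coercive on $H_0^1$. By Lions' theorem [5, Chapter XVIII], the map
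$$u\mapsto\big(\partial_\tau u-\gamma\zeta^\beta A_\tau u,\ u(0)\big)$$
is therefore an isomorphism from $L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$ onto $L^2(0,T;H^{-1})\times L^2$. It depends holomorphically on $\zeta$, and hence so do its inverse and $u(T)$. Moreover,
$$\frac d{d\tau}\|u\|^2_{L^2(p_T)}=-\operatorname{Re}(\gamma\zeta^\beta)\int_B\nabla\bar u\cdot G_\tau\nabla u\ dp_T\le0.$$
For real $\zeta$, we have $u(T)\to(U_{\gamma\zeta^\beta}f)\circ\Psi_T$ in $L^2$ as $B\uparrow\mathbb R^n$, by Lemma 2.1 and dominated convergence. Vitali's theorem gives the extension. ∎

**Theorem 1.** *Let the data be regular and $0<\chi^2(q|p_T)<\infty$. Let $\gamma,\gamma'$ be admissible, with $\kappa^{-1}\le\gamma'/\gamma\le\kappa$ on $[0,T]$ for some $\kappa>1$. Put $\delta=\frac{\kappa-1}{\kappa+1}$. Then*
$$\sqrt{R_\chi(\gamma')}\le\frac{\sqrt{R_\chi(\gamma)}+\delta}{1+\delta\sqrt{R_\chi(\gamma)}},\tag{7}$$
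*and consequently*
$$\kappa^{-1}\big(1-R_\chi(\gamma)\big)\le1-R_\chi(\gamma')\le\kappa\big(1-R_\chi(\gamma)\big).\tag{8}$$

*Proof.* Apply Proposition 3.1 with $\beta=\log(\gamma'/\gamma)/\log\kappa$, and with $f$ equal to $q/p_T-1$ normalized in $L^2(p_T)$. We obtain a holomorphic map $F$ with $\|F\|\le1$, $\|F(1)\|^2=R_\chi(\gamma)$ and $\|F(\kappa)\|^2=R_\chi(\gamma')$.

For a unit vector $e$, the function $g=\langle F,e\rangle$ maps $\mathbb C_+$ into the closed unit disc. The pseudo-hyperbolic distance from $1$ to $\kappa$ in $\mathbb C_+$ is $\delta$, so the Schwarz–Pick lemma gives
$$|g(\kappa)|\le\frac{|g(1)|+\delta}{1+\delta|g(1)|}.$$
The right side increases with $|g(1)|\le\|F(1)\|$. Taking the supremum over $e$ proves (7).

From (7), we get $1-R_\chi(\gamma')\ge(1-R_\chi(\gamma))(1-\delta^2)/(1+\delta)^2$, which is the first inequality in (8). The second follows by exchanging $\gamma$ and $\gamma'$. ∎

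From now on, $\gamma$ is constant in time and $J$ denotes a compact interval in $(0,\infty)$.

### 3.2 Isotropic models emulate multi-speed models

Under (1), a Hermite polynomial of degree $k$ relaxes $k$ times faster than a linear function. A normalized sum of such polynomials over many coordinates is nearly Gaussian, so it behaves like a single coordinate of speed $k$. The next proposition shows that this remains true along the sampler, for all $\gamma$ simultaneously. Its proof is in Appendix A.

**Proposition 3.2.** *Fix a multi-speed model in $\mathbb R^d$. For all large $M$, there are regular data $p_0^M$ on $\mathbb R^{dM}$ and a polynomial map $Y:\mathbb R^{dM}\to\mathbb R^d$ such that the isotropic model with data $p_0^M$ has the following properties. As $M\to\infty$, uniformly in $\gamma\in J\cup\{0\}$ for every $J$:*

*(a) $\operatorname{Var}_{p_0^M}\big(U^M_\gamma(f\circ Y)\big)\to\operatorname{Var}_{p_0}(U_\gamma f)$ for each $f\in C_c^\infty(\mathbb R^d)$;*

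*(b) $H(\tilde p^{\gamma,M}|p_0^M)\to H(\tilde p^\gamma|p_0)$ when both samplers use the standard prior.*

### 3.3 All the possible curves

**Theorem 2.** *Fix $T>0$. A function $S:(0,\infty)\to[0,1]$ is a locally uniform limit of curves $R_\chi$ of the sampler (2), over all dimensions, regular data and priors, if and only if $S\in\mathcal S$.*

*For $S\in\mathcal S$, the approximating sequence can be chosen with $\|q/p_T-1\|_\infty\to0$. Along any sequence with this property, $R_{\rm qual}-R_\chi$ and $R_{\rm cov}-R_\chi$ tend to zero uniformly.*

We first approximate $S$ using a product of rank-one dampings, and then realize that product with Gaussian data.

**Lemma 3.1.** *Let $S\in\mathcal S$. On $J$, it is a uniform limit of functions*
$$\gamma\mapsto\big|e^{-\gamma c_N\Pi_N/2}\cdots e^{-\gamma c_1\Pi_1/2}\,\xi\big|^2,\tag{9}$$
*where $c_j>0$, $\xi\in\mathbb R^N$ is a unit vector, and $\Pi_j=v_jv_j^\top$ for a basis of unit vectors $v_1,\dots,v_N$ of $\mathbb R^N$.*

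*Proof.* Write $S=\|F\|^2$. Since $F(J)$ is compact, an orthogonal projection lets us assume that $F$ takes values in $\mathbb C^l$. Put $F^\#(z)=\overline{F(\bar z)}$ and replace $F$ by
$$\Big(\frac{F+F^\#}2,\ \frac{F-F^\#}{2i}\Big).$$
Its squared norm is $\frac12(|F|^2+|F^\#|^2)$. Thus the bound and the function $S$ are preserved, and $F$ is now real on the real axis.

For $c>0$, the map $P(z)=F\big(\frac4c\frac{1-z}{1+z}\big)$ is bounded by $1$ on the unit disc and has real Taylor coefficients. As $c\to0$,
$$P(e^{-\gamma c/2})=F\big(\tfrac4c\tanh\tfrac{c\gamma}4\big)\to F(\gamma)$$
uniformly on $J$. Fix a small $c$. Replacing $P$ by a Fejér mean, we may assume that it is a real vector polynomial bounded by $1$ on the disc. By the Fejér–Riesz theorem, we can append one real polynomial coordinate so that $|P|=1$ on the unit circle.

Write $P=\sum_{i=0}^\ell P_iz^i$, with $P_\ell\neq0$. If $\ell\ge1$, the coefficient of $z^\ell$ in the identity $|P|^2=1$ gives $P_0\cdot P_\ell=0$. Let $\Pi$ be the orthogonal projection onto $\mathbb RP_\ell$. Then $(I-\Pi+z^{-1}\Pi)P$ is a polynomial of smaller degree, still of unit norm on the circle. By induction, $P$ is a product of factors $I-\Pi+z\Pi$ applied to a constant unit vector. At $z=e^{-\gamma c/2}$, such a factor equals $e^{-\gamma c\Pi/2}$.

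One further factor with a large $c_j$ removes the appended coordinate, up to a uniformly small error on $J$. Add factors with tiny $c_j$ until the number $N$ of factors is at least the dimension, and embed all vectors in $\mathbb R^N$. A small perturbation makes the $v_j$ linearly independent. ∎

**Lemma 3.2.** *On $J$, each function (9) is a uniform limit of ratios $\operatorname{Var}_{p_0}(U_\gamma f)/\operatorname{Var}_{p_T}(f)$ in multi-speed models with Gaussian data and linear $f$.*

*Proof.* In (4), take $\nu=\mathcal N(0,\Sigma)$ and write $C_\tau=\Sigma+Q(\tau)$. The sampler is linear. It carries $\mathcal N(\Delta_0,C_0)$ to $\mathcal N(\Delta_T,C_T)$, where
$$d\Delta=\tfrac{1+\gamma}2\,(dC)\,C^{-1}\Delta.\tag{10}$$
Differentiating the density ratios with respect to the size of the shift, we find that $U_\gamma$ maps $f(z)=\Delta_0^\top C_0^{-1}z$ to $\Delta_T^\top C_T^{-1}z$. The two variances are the initial and final values of $\Delta^\top C^{-1}\Delta$.

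*Separating the speeds.* Take $k_j=L^{N+1-j}$, so that $Q_j=Q_{j+1}^L$, and let $L\to\infty$. Equation (10) is invariant under reparametrization, so we parametrize by $\sum_j(1-Q_j)$. The paths $Q$ are then uniformly Lipschitz, and $Q(T)\to0$. Any limit path satisfies $Q_j=0$ whenever $Q_{j+1}<1$. It is therefore the staircase that lowers $Q_1$ from $1$ to $0$, then $Q_2$, and so on.

The derivatives of the paths converge weak-$*$. By the Arzelà–Ascoli theorem and uniqueness for (10), the solutions converge, uniformly in $\gamma\in J$. It remains to choose $\Sigma$ so that the staircase produces (9).

*Choosing the covariance.* Put $E_j=e^{c_j\Pi_j/2}$. Define a matrix $D_0$ through its columns:
$$D_0e_j=\sqrt{1-e^{-c_j}}\ E_1^{-1}\cdots E_{j-1}^{-1}v_j.$$
The $j$th column is a positive multiple of $v_j$ plus a combination of $v_1,\dots,v_{j-1}$, so $D_0$ is invertible. Let $D_j=E_jD_{j-1}$. Then $D_{j-1}e_j=\sqrt{1-e^{-c_j}}\,v_j$. Hence, for $0\le u\le c_j$,
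$$C(u):=\big(D_{j-1}^\top e^{u\Pi_j}D_{j-1}\big)^{-1}=\big(D_{j-1}^\top D_{j-1}\big)^{-1}-\frac{1-e^{-u}}{1-e^{-c_j}}\,e_je_j^\top.$$
Set $\Sigma=(D_N^\top D_N)^{-1}$. Summing over $j$ gives $(D_0^\top D_0)^{-1}=\Sigma+I$, and $C(u)$ traces the $j$th step of the staircase.

Along this step, $C'C^{-1}=-D_{j-1}^{-1}\Pi_jD_{j-1}$. Thus (10) gives
$$D_j\Delta_{\rm end}=e^{c_j\Pi_j/2}e^{-(1+\gamma)c_j\Pi_j/2}D_{j-1}\Delta_{\rm start}=e^{-\gamma c_j\Pi_j/2}D_{j-1}\Delta_{\rm start}.$$
With $\Delta_0=D_0^{-1}\xi$, the initial variance is $1$ and the final variance is (9). ∎

*Proof of Theorem 2.* Proposition 3.1, with $\gamma\equiv\beta\equiv1$, shows that every curve $R_\chi$ belongs to $\mathcal S$.

To see that $\mathcal S$ is closed, suppose that $\|F_j\|^2\to S$ on $(0,\infty)$. The kernels $\langle F_j(z),F_j(w)\rangle$ are bounded by $1$ and holomorphic in $(z,\bar w)$. By Montel's theorem, a subsequence converges to a positive semidefinite kernel with the same properties. This is the Gram kernel of a map $F$ into the unit ball of a Hilbert space spanned by its values. The map is weakly holomorphic, hence holomorphic, and $S=\|F\|^2$.

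Conversely, let $S\in\mathcal S$. Lemmas 3.1 and 3.2 approximate $S$ on $J$ by a variance ratio in a multi-speed model. Since the $U_\gamma$ are contractions, we may replace the linear function by a nearby $f\in C_c^\infty$. Apply Proposition 3.2(a), and take
$$q=\Big(1+\eta\big(f\circ Y-\textstyle\int f\circ Y\,dp_T^M\big)\Big)p_T^M$$
with $\eta>0$ small. For every such $\eta$, $R_\chi$ equals the variance ratio of the isotropic model. Exhausting $(0,\infty)$ by intervals $J$ gives the required sequence.

Finally, if $\|q/p_T-1\|_\infty\le\eta\le\frac12$, then also $\|\tilde p^\gamma/p_0-1\|_\infty\le\eta$. By Taylor's formula, both KL divergences equal $\frac12\chi^2\,(1+O(\eta))$, at the start and at the end of sampling. ∎

**Remark 3.1.** Theorem 1 is sharp, even when $\gamma'=\kappa\gamma$ is the *larger* noise level. Given $x\in[0,1)$, take $F(z)=\frac{z-c}{z+c}$ with $c=\gamma\frac{1-x}{1+x}$. Then $F(\gamma)=x$ and $F(\kappa\gamma)=\frac{x+\delta}{1+\delta x}$, which is equality in (7). Letting $x\to1$ shows that the factor in (8) cannot be improved. For $c=1$, the retained fraction is $0$ at $\gamma=1$ and $(99/101)^2>0.96$ at $\gamma=100$.

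**Remark 3.2.** Formula (9) shows the mechanism. The direction in which the noise corrects the error turns during sampling. Under moderate noise, the error lags behind, enters the damped direction and is removed. Under strong noise, it is held in the undamped directions and carried along with little loss. This does not conflict with (3), because the data depend on $J$.

**Corollary 3.1.** *Let $S:J\to[0,\infty)$ be continuous and let $\varepsilon>0$. There are regular data and a prior such that both $H(\tilde p^\gamma|p_0)$ and $H(p_0|\tilde p^\gamma)$ are within $\varepsilon$ of $S(\gamma)$ on $J$. We may also require that $\log(q/p_T)$ be bounded and that both initial divergences exceed $1$.*

*Proof.* Approximate $\sqrt S$ on $J$ by a real polynomial $P$ in $\frac{\gamma-1}{\gamma+1}$. Choose $A\ge2$ with $|P|^2\le A$ on $\mathbb C_+$, and apply Theorem 2 to $P^2/A$. Replace each approximating model by the product of $\lceil2A/\chi^2(q|p_T)\rceil$ independent copies. Since KL divergences add, both initial divergences tend to $A$, and both final divergences tend to $P^2$ uniformly on $J$. ∎

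## 4 The two KL divergences

Corollary 3.1 produces an arbitrary curve, but possibly at the price of a much larger initial error. For the KL divergences, that price is unnecessary.

**Theorem 3.** *Fix $T>0$, a continuous function $S:J\to[0,1]$, and $\varepsilon>0$. For the sampler (2):*

*(a) there are regular data such that, with the standard prior, $\sup_J|R_{\rm qual}-S|<\varepsilon$;*

*(b) there are regular data and a prior such that $\sup_J|R_{\rm cov}-S|<\varepsilon$.*

In particular, Theorem 1 has no analogue for either KL divergence. Passing from $\gamma=1$ to $\gamma=1.01$ can raise the retained fraction from below 1% to above 99%.

### 4.1 Sample quality

We use one fast and one slow coordinate. The fast coordinate starts out of place, and the distance it travels records the value of $\gamma$. The data then use this record to decide how much error the slow coordinate removes.

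*Proof of Theorem 3(a).* By Proposition 3.2(b), it suffices to construct a multi-speed model in $\mathbb R^2$.

**1) The model.** Fix $\eta>0$ and a positive integer $k$. Put
$$a=\tfrac{1+\gamma}2,\qquad x_\gamma=\eta(1-2^{-a}).$$
The map $\gamma\mapsto x_\gamma$ embeds $J$ in $(0,\eta)$. Choose a smooth $\sigma:\mathbb R\to[0,1]$, equal to $1$ outside $(0,\eta)$, with
$$|1-\sigma(x_\gamma)^2-S(\gamma)|<\varepsilon/4\quad\text{on }J.$$

For a large integer $\lambda$, set $K=\operatorname{diag}(\lambda,k)$, $b=\eta\lambda$ and $s(m)=\lambda\sigma(m/\lambda)$. In (4), let $\nu$ be the law of $(m,s(m))$, where $m$ has density proportional to
$$\exp\big(-\tfrac12(m-b)^2+\tfrac12s(m)^2\big).$$
Since $0\le s\le\lambda$, with $s=\lambda$ on $[b,\infty)$, the normalizing constant lies between $\frac12\sqrt{2\pi}\,e^{\lambda^2/2}$ and $\sqrt{2\pi}\,e^{\lambda^2/2}$.

Below, constants are independent of $\lambda$, $\tau\in[0,T]$ and $\gamma\in J$. For random variables, $O(\cdot)$ refers to the $L^2$ norm.

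**2) The score.** Here $Q_1=e^{-\lambda\tau}$ and $Q_2=e^{-k\tau}$. Define
$$\bar m=\frac{z_1+Q_1b}{1+Q_1},\qquad v=\frac{Q_1}{1+Q_1},\qquad V(m)=\frac{s(m)^2}2-\frac{(z_2-s(m))^2}{2Q_2}.$$
Completing the square in $m$ gives, with $\omega$ standard normal,
$$\log\pi_\tau(z)=-\frac{\lambda^2}2-\frac{(z_1-b)^2}{2(1+Q_1)}+\log E\,e^{V(\bar m+\sqrt v\,\omega)}+c(\tau),\tag{11}$$
where $c(\tau)=O(1)$ does not depend on $z$. Since $V'=s'\,[z_2/Q_2-s\,(1/Q_2-1)]$,
$$\sup_m|V'(m)|\le\Lambda:=C(|z_2|+\lambda\tau).$$
Consequently,
$$\big|\log E\,e^{V(\bar m+\sqrt v\,\omega)}-V(\bar m)\big|\le C(1+Q_1\Lambda^2).\tag{12}$$

Let $\langle\cdot\rangle$ denote the average over $\omega$ with weight proportional to $e^{V(\bar m+\sqrt v\,\omega)}$. Gaussian integration by parts gives $\langle\omega^2\rangle=1+\sqrt v\,\langle\omega V'\rangle$, so $\langle\omega^2\rangle^{1/2}\le1+\sqrt v\,\Lambda$. Since $s'$ is bounded,
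$$|\langle s\rangle-s(\bar m)|\le C(1+Q_1\Lambda).\tag{13}$$
Differentiating (11), we find that the sampler is
$$dZ_1=\frac{a\lambda Q_1}{1+Q_1}\big(b-Z_1+\langle V'\rangle\big)d\tau+\sqrt{\gamma\lambda Q_1}\,dW_1,$$
$$dZ_2=ak\big(\langle s\rangle-Z_2\big)d\tau+\sqrt{\gamma kQ_2}\,dW_2.$$

**3) The trajectory.** We have $Z(0)\sim\varphi$ and $0\le\langle s\rangle\le\lambda$. The second equation therefore gives $Z_2=O(1+\lambda\tau)$, and hence $\Lambda=O(1+\lambda\tau)$.

Since $\int_0^\infty\lambda e^{-\lambda\tau}(1+\lambda\tau)\,d\tau=2$, variation of constants in the first equation gives
$$Z_1(\tau)=b-b\Big(\frac{1+Q_1}2\Big)^a+O(1).$$
Thus $Z_1$ and $\bar m$ both equal $\lambda x_\gamma+O(1+\lambda Q_1)$. By (13), $\langle s\rangle=\lambda\sigma(x_\gamma)+O(1+\lambda Q_1)$. Returning to the second equation and using $\int_0^T\lambda Q_1\,d\tau\le1$, we obtain
$$Z(T)=\lambda\Big(x_\gamma,\ \sigma(x_\gamma)\big(1-e^{-akT}\big)\Big)+O(1).\tag{14}$$

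**4) The divergences.** Let $\tilde\pi$ be the density of $Z(T)$. Its covariance is bounded by (14), so $\int\tilde\pi\log\tilde\pi\ge-C$.

For an upper bound, note that $\nabla^2\log\pi_\tau\succeq-Q^{-1}$, as for any Gaussian convolution. The divergence of the drift in (4) is therefore at least $-a(\lambda+k)$. The maximum principle for the Fokker–Planck equation, applied on increasing balls, gives $\tilde\pi\le e^{a(\lambda+k)T}$. Hence $\int\tilde\pi\log\tilde\pi=O(\lambda)$.

Insert (14) into (11) and (12), using $Q_1E\Lambda^2=O(1)$. This yields
$$H(\tilde p^\gamma|p_0)=\frac{\lambda^2}2\Big[1+\frac{\eta^2}{2^{1+\gamma}}-\sigma(x_\gamma)^2\big(1-e^{-\gamma kT}\big)\Big]+O(\lambda).$$
At $\tau=0$ we have $V=sz_2-z_2^2/2$, and the same formulas give
$$H(\varphi|p_T)=\frac{\lambda^2}2\Big[1+\frac{\eta^2}2\Big]+O(\lambda).$$

Choose $\eta$ small and $k$ large, so that the ratio of the two brackets is within $\varepsilon/4$ of $1-\sigma(x_\gamma)^2$ on $J$. This choice does not depend on $\sigma$. Then take $\lambda$ large, and finally take $M$ large in Proposition 3.2. ∎

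### 4.2 Coverage

*Proof of Theorem 3(b).* Apply Corollary 3.1 with accuracy $\varepsilon/2$, and put $h^\gamma=\tilde p^\gamma/p_0$. The functions $\log h^\gamma$ are uniformly bounded. For a large integer $L$, use the data $p_0^{\otimes L}$ and the prior
$$e^{-L}p_T^{\otimes L}+(1-e^{-L})\,q^{\otimes L}.$$
By linearity, the output density ratio is $e^{-L}+(1-e^{-L})\prod_ih^\gamma(x_i)$. Its logarithm, divided by $-L$, equals
$$\min\Big\{1,\,-\frac1L\sum_{i=1}^L\log h^\gamma(x_i)\Big\}+O(1/L).$$
Under $p_0^{\otimes L}$, the second entry has mean $H(p_0|\tilde p^\gamma)$ and variance $O(1/L)$. The new coverage divergence, divided by $L$, therefore tends to $\min\{1,H(p_0|\tilde p^\gamma)\}$, uniformly on $J\cup\{0\}$. This limit is $1$ at $\gamma=0$ and is within $\varepsilon/2$ of $S$ on $J$. ∎

## 5 A one-dimensional example

The preceding constructions use a large dimension. Monotonicity already fails for a mixture of two Gaussians on the line, one of the toy families of [15].

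**Proposition 5.1.** *There are $\theta_-<0<\theta_+$ with the following property. Take the standard prior and*
$$p_0=\tfrac13\mathcal N(e^{T/2}\theta_+,1)+\tfrac23\mathcal N(e^{T/2}\theta_-,1).$$
*As $T\to\infty$, both $\chi^2(\tilde p^1|p_0)$ and $H(\tilde p^1|p_0)$ tend to zero. For every $\gamma$ outside a discrete subset of $(0,\infty)$, the total variation distance between $\tilde p^\gamma$ and $p_0$ has a positive lower limit.*

*Proof.* We work in the coordinates (4), with $K=1$ and $\nu=\frac13\delta_{\theta_+}+\frac23\delta_{\theta_-}$. The process $Z$ does not depend on $T$.

**1) Choice of the atoms.** Put $\theta_+=2\eta+u\eta^2$ and $\theta_-=-\eta+u\eta^2$, with $|u|\le1$ and $\eta>0$ small. Let $L_\pm(z)=e^{\theta_\pm z-\theta_\pm^2/2}$ and $\rho=\frac13L_++\frac23L_-=p_T/\varphi$. In every $L^r(\varphi)$ with $r<\infty$, the function $1/\rho$ is uniformly bounded, and
$$\rho=1+\eta^2(uz+z^2-1)+O(\eta^3),\qquad L_+-\rho=2\eta z+O(\eta^2).$$
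Therefore
$$\int\frac{L_+}\rho\,d\varphi-1=\int(L_+-\rho)\Big(\frac1\rho-1\Big)d\varphi=-2u\eta^3+O(\eta^4).$$
By the intermediate value theorem, this vanishes for some $u=O(\eta)$. For that $u$, also $\int L_-/\rho\,d\varphi=1$.

Let $z_*$ be defined by $\int_{z_*}^\infty\rho\,d\varphi=\frac13$. As $\eta\to0$, it tends to a positive number. Hence, for small $\eta$, which we now fix,
$$\frac13-\int_{z_*}^\infty d\varphi=\eta^2(u+z_*)\varphi(z_*)+O(\eta^3)\ne0.\tag{15}$$

**2) The value $\gamma=1$.** The function $h=1/\rho$ is bounded and continuous. For $\gamma=1$, equation (5) is the forward process, so
$$U_1h(z)=E\,h\big(z+\sqrt{1-e^{-T}}\,\omega\big).$$
As $T\to\infty$, $\pi_T$ concentrates on $\theta_\pm$, and $E\,h(\theta_\pm+\omega)=\int L_\pm/\rho\,d\varphi=1$. Thus $\chi^2(\tilde p^1|p_0)\to0$, and the claim for $H$ follows from $H\le\chi^2$.

**3) Other values.** Take a smooth $g:\mathbb R\to[0,1]$ that equals $0$ to the left of $I_0=[\theta_-/2,\theta_+/2]$ and $1$ to its right. Then $\int g\,d\pi_T\to\frac13$. Let $P_T(\gamma)=E\,g(Z_T)$, which is continuous in $\gamma\ge0$.

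The density of $Z_T$ is at most $\|h\|_\infty\pi_T$, and the drift is at most $C(1+\gamma)$ in absolute value on $I_0$. Itô's formula gives
$$|\partial_TP_T(\gamma)|\le C(1+\gamma)\,\pi_T(I_0),$$
which is integrable in $T$. So $P_T$ converges locally uniformly on $[0,\infty)$ to a continuous function $P$. By Proposition 3.1 and Vitali's theorem, $P$ is analytic on $(0,\infty)$.

The ODE flow is increasing and preserves the quantiles of $\pi_\tau$. Hence $P(0)=\int_{z_*}^\infty d\varphi$, which differs from $\frac13$ by (15). The zeros of $P-\frac13$ are therefore isolated. The lower limit of the total variation distance is at least $|P(\gamma)-\frac13|$. ∎

## 6 Conclusions

With exact scores, a stochastic sampler is never worse than the probability flow ODE in the divergences considered here, but no two positive levels of stochasticity are ordered in general. For the $\chi^2$ divergence, and for uniformly small errors in either KL divergence, the general law is holomorphy in $\gamma$, with the sharp consequence (7). For each KL divergence without a smallness assumption, the data processing inequality is the only constraint that survives locally uniform approximation. A KL curve that rises with $\gamma$ is therefore not, by itself, proof of a score error or a discretization error.

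These are statements about what is possible, and they do not describe typical data. Our data depend on the horizon, and we have not estimated the dimension needed in Theorems 2 and 3. We leave open which curves occur in a fixed dimension, and whether Theorem 3(b) holds with the standard prior.

## A Additional proofs

*Proof of Proposition 3.2.* Write $\theta(t)=e^{-Kt/2}\theta$. In the multi-speed model, $p_t=\rho_t\varphi$ with
$$\rho_t(y)=\int e^{\theta(t)\cdot y-|\theta(t)|^2/2}\,\mu(d\theta).$$
Let $\psi_k$ be the orthonormal Hermite polynomials for $\varphi$. They satisfy $\psi_k''-x\psi_k'=-k\psi_k$ and $\int(\psi_k')^2d\varphi=k$.

**1) The data.** Index the coordinates of $\mathbb R^{dM}$ as $x_{ij}$, with $i\le d$ and $j\le M$. Define
$$Y_i=M^{-1/2}\sum_j\psi_{k_i}(x_{ij}),$$
$$w_{ij}=M^{-1/2}\theta_i(t)\,\psi_{k_i}(x_{ij})+M^{-1}e^{-2k_it}\,\psi_{4k_i}(x_{ij}).$$
Let $\mu_M$ be $\mu$ conditioned on $|\theta|\le\log M$, and put
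$$\ell_{t,\theta}=\prod_{i,j}(1+w_{ij}),\qquad\rho^M_t=\int\ell_{t,\theta}\,\mu_M(d\theta),\qquad p_t^M=\rho_t^M\varphi.$$

The term of degree $4k_i$ ensures positivity. Apply $|y|\le\frac14+64y^4$ to the first term of $w_{ij}$, and use $\psi_k^4\le C(\psi_{4k}+C)$. For large $M$, this gives
$$1+w_{ij}\ge\tfrac34-C/M\ge\tfrac12\qquad\text{for }|\theta|\le\log M,\ -1\le t\le T.$$
Each $(1+w_{ij})\varphi$ is then a probability density that solves the one-dimensional Fokker–Planck equation of (1). Hence $p_t^M$ evolves under (1) from time $-1$ on. In particular, $p_0^M$ is regular.

**2) Moments.** Under $\ell_{t,\theta}\varphi$, the coordinates are independent. The mean of any fixed polynomial in one coordinate differs from its Gaussian mean by $O(M^{-1/2}\log M)$. Also, $EY_i=\theta_i(t)$. By Lyapunov's central limit theorem, the law of $Y$ tends to $\mathcal N(\theta(t),I)$. Integrating in $\theta$ shows that the law of $Y$ under $p_t^M$ tends weakly to $p_t$.

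Let $b_i=\nabla Y_i\cdot\nabla\log\rho_t^M$. This is the conditional expectation, given $x$, of $\nabla Y_i\cdot\nabla\log\ell_{t,\theta}$. For $t\ge0$,
$$|\nabla Y_i\cdot\nabla\log\ell_{t,\theta}|\le\frac2M\sum_j\Big(|\theta_i|(\psi_{k_i}')^2+|\psi_{k_i}'\psi_{4k_i}'|\Big)(x_{ij}).$$
Since $\mu$ has a finite second moment, $Y_i$, $b_i$ and $|\nabla Y_i|^2$ are bounded in $L^2(p_t^M)$, uniformly in $t\in[0,T]$ and $M$.

**3) Expansions.** Let $\Omega_M$ be the set where all $|x_{ij}|\le\log M$ and where, for each $i$, the averages over $j$ of $\psi_{4k_i}$, $\psi_{k_i}^2$ and $(\psi_{k_i}')^2$ are within $M^{-1/4}$ of their Gaussian means. Gaussian tail bounds and Chebyshev's inequality give $\sup_tp_t^M(\Omega_M^c)\to0$.

Let $\tilde O$ hide powers of $\log M$. On $\Omega_M$ we have $w_{ij}=\tilde O(M^{-1/2})$. Taylor expansion gives, uniformly in $t$ and $|\theta|\le\log M$,
$$\log\ell_{t,\theta}=\theta(t)\cdot Y-\tfrac12|\theta(t)|^2+\tilde O(M^{-1/4}),$$
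$$\nabla Y_i\cdot\nabla\log\ell_{t,\theta}=k_i\theta_i(t)+\tilde O(M^{-1/4}).$$
For $|y|\le R$, the integrands defining $\rho_t(y)$ and $\nabla\rho_t(y)$ are bounded in $\theta$. Also, $\mu_M\to\mu$ in total variation. Therefore, uniformly in $t$ and on $\Omega_M\cap\{|Y|\le R\}$,
$$\frac{\rho_t^M}{\rho_t(Y)}\to1,\qquad b_i-k_i\,\partial_i\log\rho_t(Y)\to0,\qquad|\nabla Y_i|^2\to k_i.\tag{16}$$
Together with the $L^2$ bounds of Step 2, this gives, for each $R$,
$$e_{M,R}:=\sum_i\int_0^T\!\!\int_{|Y|\le R}\Big(\big|b_i-k_i\partial_i\log\rho_t(Y)\big|+\big||\nabla Y_i|^2-k_i\big|\Big)dp_t^M\,dt\to0.$$

**4) Convergence of the operators.** Let $\hat X^M$ solve (5) for the isotropic model, started from $p_0^M$. By Lemma 2.1, its marginals are $p_t^M$ for every $\gamma$. Along this process,
$$dY_i=\Big(-\tfrac\gamma2k_iY_i+\tfrac{\gamma-1}2b_i\Big)dt+\sqrt\gamma\,\nabla Y_i\cdot dW.$$
The cross-variations vanish, since different $Y_i$ depend on disjoint sets of coordinates. Step 2 and Doob's inequality give $E\sup_t|Y(\hat X_t^M)|\le C$, uniformly in $\gamma\in J$.

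For $f\in C_c^\infty$, let $u(t,y)=E[f(\hat X_T)\mid\hat X_t=y]$ in the multi-speed model. It is bounded by $\|f\|_\infty$ and solves
$$\partial_tu+\sum_ik_i\Big[\tfrac\gamma2\big(\partial_i^2u-y_i\partial_iu\big)+\tfrac{\gamma-1}2\,\partial_i\log\rho_t\,\partial_iu\Big]=0,\qquad u(T)=f.$$
By local Schauder estimates, its first two spatial derivatives are bounded on $[0,T]\times\{|y|\le R\}$, uniformly in $\gamma\in J$.

Apply Itô's formula to $u(t,Y(\hat X_t^M))$, stopped when $|Y|\ge R$, and condition on $\hat X_0^M$. Stopping occurs with probability at most $C/R$, so
$$\big\|U_\gamma^M(f\circ Y)-(U_\gamma f)\circ Y\big\|_{L^1(p_0^M)}\le C_{f,R}\,e_{M,R}+C\|f\|_\infty/R.$$
Letting $M\to\infty$ and then $R\to\infty$, we see that the left side tends to zero uniformly on $J$.

The functions $U_\gamma f$, $\gamma\in J$, are uniformly bounded and locally equicontinuous. The weak convergence in Step 2 therefore gives, for every continuous $\Phi$,
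$$\int\Phi\big(U^M_\gamma(f\circ Y)\big)\,dp_0^M\to\int\Phi(U_\gamma f)\,dp_0\quad\text{uniformly on }J.\tag{17}$$
For $\gamma=0$, (17) is just the weak convergence at time $T$. Taking $\Phi(x)=x$ and $\Phi(x)=x^2$ proves (a).

**5) The standard prior.** The initial density ratios are $h^M=1/\rho_T^M$ and $h=1/\rho_T$. Since $(1+w)^{-1}\le1-w+2w^2$ for $w\ge-\frac12$,
$$\int\ell_{T,\theta}^{-1}\,d\varphi\le e^{2|\theta|^2+2d}.$$
Restrict the integral defining $\rho_T^M$ to a fixed ball of positive $\mu$-measure, and apply Jensen's inequality. This gives
$$\|h^M\|^2_{L^2(p_T^M)}=\int\frac{d\varphi}{\rho_T^M}\le C.$$

By (16), $h^M-h\circ Y\to0$ in probability under $p_T^M$. Fatou's lemma gives $h\in L^2(p_T)$. For $f\in C_c^\infty$ with $0\le f\le h$, uniform integrability gives
$$\|h^M-f\circ Y\|_{L^1(p_T^M)}\to\|h-f\|_{L^1(p_T)},$$
and the right side can be made arbitrarily small.

The operators $U_\gamma^M$ and $U_\gamma$ contract both $L^1$ and $L^2$. On nonnegative functions with a fixed $L^2$ bound, the functional $g\mapsto\int g\log g$ is uniformly continuous in $L^1$, with a modulus independent of the probability space. Hence (17), with $\Phi(x)=x\log x$, extends from $f\circ Y$ and $f$ to $h^M$ and $h$. This proves (b). ∎
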